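# Analytic densities in parametric families closed under affine maps, marginalization and conditioning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The extended skew-normal family is closed under affine maps, marginalization and conditioning, and its univariate members have four parameters. This paper determines which densities can belong to a family with the same closure properties and any finite number of univariate parameters. The densities are assumed to be positive and real-analytic, with polynomially decaying derivatives. The condition obtained is necessary and sufficient, with bounds independent of the dimension. The density must be a sum of boundedly many terms, each a polynomial of bounded degree times a function of boundedly many linear forms and one quadratic polynomial, complex coefficients being allowed. Two consequences are drawn for the conditional independence graphs of these densities. If the graph has bounded degree, the distribution is Gaussian conditionally on boundedly many variables. If the tails are heavier than Gaussian along every line, a large graph must be almost complete.

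*Key words:* closure under conditioning, conditional independence graph, elliptical distribution, selection model, skew-normal distribution, strength of polynomials

## 1. Introduction

Capitanio, Azzalini & Stanghellini (2003) looked for a continuous family which could replace the normal one in graphical models. They required closure under marginalization and conditioning, remarked that it is rarely available, and obtained it from the extended skew-normal density

$$\phi_k(x-\xi;\Omega)\,\Phi\{\alpha_0+\alpha^{\mathrm T}\omega^{-1}(x-\xi)\}/\Phi(\tau),\qquad x\in\mathbb R^k. \tag{1}$$

Here $\phi_k(\cdot;\Omega)$ is the $N_k(0,\Omega)$ density and $\Phi$ is the $N(0,1)$ distribution function; see also Arnold & Beaver (2000). This family is closed under affine maps too. They found, however, that all its departure from normality is carried by a single clique of the graph. Two questions arise. Which other families have these closure properties? Can any of them spread non-normality over a large sparse graph?

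Several constructions are known to respect closure. They include elliptical symmetry (Cambanis *et al.*, 1981), selection on a fixed number of hidden variables (Arellano-Valle & Azzalini, 2006; Arellano-Valle & Genton, 2010), and multiplication of a normal density by a polynomial, as in Gallant & Nychka (1987). The closest work to the present one is that of Faul *et al.* (2024). They formalize closure across dimensions, collect examples, and show that it is preserved by mixing and by increasing transformations of the margins. These contributions concern given constructions, whereas our aim is a converse.

We show that, for positive analytic densities satisfying a decay condition, the three closure properties and a bound $d$ on the number of univariate parameters force the form

$$f(x)=\sum_{j=1}^N p_j(x)\,F_j\{Lx,\,q_j(x)\}. \tag{2}$$

The $p_j$ are polynomials, the $q_j$ are quadratic polynomials and $L$ is a matrix. The number of terms, the degrees and the rank of $L$ are bounded in terms of $d$ alone. Conversely, such bounds imply a bound on $d$. Thus elliptical symmetry, dependence on a few linear indices, polynomial factors and finite sums account for all the possibilities, provided that signed and complex terms are admitted.

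Section 2 states this result and proves sufficiency. Necessity is proved in section 3, with the help of theorems on polynomials due to Ananyan & Hochster (2020) and Dol'nikov & Karasev (2011). Section 4 deals with graphs, and shows that the confinement of non-normality found for (1) has a counterpart for every value of $d$.

Two limits of scope should be noted. Closure under affine maps is essential, so copula families are not covered. Also, we do not obtain an explicit value of $N$ in terms of $d$.

## 2. Closed families

### 2.1. Definitions and main result

Consider a family of positive continuous densities on Euclidean spaces of various dimensions. Call it *closed* if it contains all non-singular affine transforms, all marginal densities and all conditional densities of its members.

The family has *at most $d$ parameters*, where $d\ge1$, if for all real $z_0,\dots,z_d$ the vectors $(f(z_0),\dots,f(z_d))$ given by its univariate members form a Lebesgue null set. This holds whenever those members are indexed by $\theta$ in a subset of $\mathbb R^d$, with $f_\theta(z)$ locally Lipschitz in $\theta$. No parametrization of the multivariate members is assumed. Both definitions are preserved by countable unions. We write $\bar d=d+1$.

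Denote by $\mathcal S^m$ the class of smooth complex functions on $\mathbb R^k$ such that

$$|\partial^\alpha h(x)|\le C_\alpha(1+|x|)^{-m-|\alpha|}\quad\text{for every }\alpha .$$

A density on $\mathbb R^k$ is *regular* if it is positive, real-analytic and in $\mathcal S^k$. Examples are (1), the Student and skew-$t$ densities with any degrees of freedom, and their finite mixtures.

We call (2) an *expansion of size $N$* if the following conditions hold, zero terms being allowed.

(i) $L$ is a real matrix with at most $N$ rows, which are linearly independent, and each $p_j$ is a complex polynomial of degree $n_j\le N$.

(ii) Each $q_j$ is a complex quadratic polynomial whose Hessian has positive definite real part.

(iii) The function $h_j(x)=F_j\{Lx,q_j(x)\}$ is in $\mathcal S^{k+n_j}$, and for some $h_j'\in\mathcal S^{k+n_j+2}$

$$\partial_vh_j=h_j'\,\partial_vq_j\quad\text{for all }v\in\ker L. \tag{3}$$

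Equation (3) is the chain rule in the last argument of $F_j$. Density (1) has an expansion of size 1. Complex terms accommodate densities such as a multiple of $e^{-|x|^2}\{2+\cos(x^{\mathrm T}Bx)\}$.

**Theorem 1**

(a) *For every $d$ there is $N(d)$ such that each regular density, in any dimension, which belongs to a closed family with at most $d$ parameters has an expansion of size $N(d)$.*

(b) *Each regular density with an expansion of size $N$ belongs to a closed family with at most $N(N+2)\binom{2N+4}{N+2}$ parameters.*

Hence a sequence of regular densities of arbitrary dimensions lies in one closed family with finitely many parameters if and only if its members have expansions of bounded size. The content of (a) is the uniformity in $k$, since $L=I$ always gives an expansion of size $k$.

### 2.2. A rank criterion

Let $f$ be regular on $\mathbb R^k$. For $0\le n<k$ and an injective affine map $\iota(z,y)=b+za+Cy$ from $\mathbb R\times\mathbb R^n$ to $\mathbb R^k$, put

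$$R_\iota(z)=\int_{\mathbb R^n}f\{\iota(z,y)\}\,dy ,$$

with no integration when $n=0$. Every derivative of the integrand with respect to $(b,a,C)$ is $O(|y|^{-k})$, locally uniformly, so $R_\iota$ is smooth in $\iota$. Let $T_\iota$ be the space of functions of $z$ spanned by $R_\iota$ and its first derivatives with respect to $(b,a,C)$.

**Lemma 1**

*If $f$ belongs to a closed family with at most $d$ parameters, then $\dim T_\iota\le\bar d$ for all $\iota$. If $\dim T_\iota\le d$ for all $\iota$, then $f$ belongs to such a family.*

*Proof.* The constant $c_\iota=\int R_\iota\,dz$ is smooth in $\iota$. This follows by dominated convergence if $n+1<k$, and otherwise $c_\iota=|\det(a,C)|^{-1}$. The density $f_\iota=R_\iota/c_\iota$ belongs to every closed family containing $f$, and $T_\iota$ is spanned by $f_\iota$ and its first derivatives. If these derivatives spanned more than $d$ dimensions, some map

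$$\iota\mapsto(f_\iota(z_0),\dots,f_\iota(z_d))$$

would have a surjective differential, and its image would contain an open set. This proves the first statement.

For the second, the densities proportional to $\int f\{\iota(z,y)\}dy$, with $z$ now of any dimension, form a closed family containing $f$. Every point is critical for the maps just displayed, so Sard's theorem applies. ∎

The next lemma passes from a bound along curves to a statement on an open set.

**Lemma 2**

*Let $G$ be a smooth vector-valued function on an open subset of $\mathbb R^s$. Fix $v\in\mathbb R^s$ and put $G_{w,a}(z)=G(w+za+z^2v)$. Suppose that, for all $(w,a)$ in a non-empty open set, the values of $G_{w,a}$ near $z=0$ span at most $\bar d$ dimensions. Then there are $w$, $z\ne0$ and a non-empty open set of vectors $a$ for which $G_{w,a}(z)$ is in the span of $G_{w,a}^{(j)}(0)$, $0\le j\le d$.*

*Proof.* Let $O_l(w,a)$ be the span of the derivatives at 0 of order less than $l$. Shrink the open set so that $O_0,\dots,O_{\bar d+1}$ have constant dimensions. The least $l$ with $O_{l+1}=O_l$ is at most $\bar d$.

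A shift of the origin of the curve replaces $(w,a)$ by $(w+za+z^2v,\,a+2zv)$. While this pair stays in the open set, the $l$th derivative is a combination, with continuous coefficients, of the lower ones. By uniqueness for linear differential equations, the curve stays in $O_l(w,a)$. One small $z$ serves for all $a$ near a given vector. ∎

### 2.3. Sufficiency of the expansion

*Proof of theorem 1(b).* Consider a term $ph$ of (2), with quadratic polynomial $q$, and let $\ell_1,\dots,\ell_r$ be the components of $Lx$. By (3),

$$dh=h'\,dq+\sum_a h_a\,d\ell_a,\qquad h_a\in\mathcal S^{k+\deg p+1}.$$

Exterior differentiation shows that $d\chi\wedge dq\wedge d\ell_1\wedge\dots\wedge d\ell_r=0$ for each of the $r+2$ functions $\chi=h,h',h_a$. Hence $\chi$ is annihilated by the vector fields $(\partial_uq)\partial_v-(\partial_vq)\partial_u$, for $u,v\in\ker L$.

A first derivative of $R_\iota$ is the integral of $\eta(z,y)^{\mathrm T}\nabla f\{\iota(z,y)\}$ for an affine $\eta$. Therefore $T_\iota$ lies in the span of the functions

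$$\int P(z,y)\,\chi\{\iota(z,y)\}\,dy, \tag{4}$$

where $\chi$ has at most $N(N+2)$ possible values, $P$ is a polynomial of degree at most $N+2$, and $\chi\in\mathcal S^{k+\deg P}$.

Split $y$ into a component in $Y=\{y:LCy=0\}$ and a component $\sigma$ of dimension at most $r$. By (ii) the Hessian of $q\circ\iota$ is non-singular on $Y$. Completing the square gives complex affine coordinates $(z,\sigma,\zeta)$ in which $q\circ\iota$ is $\sum\zeta_b^2$ plus a function of $(z,\sigma)$. The fields $X=\zeta_a\partial_{\zeta_b}-\zeta_b\partial_{\zeta_a}$ annihilate $\chi\circ\iota$ and have zero divergence. So (4) vanishes when $P$ is replaced by $XP$, the boundary term at radius $R$ being $O(R^{n-k})$.

If $\dim Y\ge2$, averaging over the rotation group shows that $P$ is a polynomial in $(z,\sigma,\sum\zeta_b^2)$ plus a sum of terms $XP'$ with $\deg P'\le\deg P$. If $\dim Y\le1$, there are at most $r+2$ variables from the start. In both cases, for a given $\chi$, the functions (4) span at most $\binom{2N+4}{N+2}$ dimensions. Lemma 1 completes the proof. ∎

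## 3. Construction of the expansion

In this section $f$ is regular and belongs to a closed family with at most $d$ parameters. The proof of theorem 1(a) has three stages:

(i) conditioning shows that $f$ is locally a function of boundedly many polynomials;

(ii) marginalization shows that this function satisfies linear differential equations with constant coefficients;

(iii) the equations are solved on the whole of $\mathbb R^k$.

### 3.1. Reduction to a few polynomials

By lemma 1 with $n=0$, the values of $\nabla f$ on any line span at most $\bar d$ dimensions. Apply lemma 2 with $G=\nabla f$ and $v=0$, and move the origin to the resulting point $w$. Let $f_j$ be the homogeneous term of degree $j$ in the Taylor series of $f$ at 0. The $j$th derivative of $\nabla f(za)$ at $z=0$ is $j!\,\nabla f_{j+1}(a)$. By homogeneity,

$$\nabla f(x)\in\operatorname{span}\{\nabla f_1(x),\dots,\nabla f_{\bar d}(x)\} \tag{5}$$

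on a non-empty open set.

We replace the $f_j$ by more convenient polynomials, using the following lemma, which is proved in the appendix. A *form* is a homogeneous polynomial, and $1_i$ is the $i$th unit vector of $\mathbb R^s$.

**Lemma 3**

*Given $d$ and a positive integer function $n(s)$, there is $s_0$ with the following property. If $k>s_0$, any $\bar d$ real forms on $\mathbb R^k$ of degree at most $\bar d$ are polynomials in real forms $g=(g_1,\dots,g_s)$, with $s\le s_0$ and degrees $1\le e_i\le\bar d$, such that, for $n=n(s)$:*

(i) *$e_1=2$, and $g(Jt)=|t|^21_1$ for an injective linear map $J:\mathbb R^{n+2}\to\mathbb R^k$;*

(ii) *the map $\iota\mapsto g\circ\iota$, from affine maps $\mathbb R^{1+n}\to\mathbb R^k$ to the space $\mathcal U$ of $s$-tuples of real polynomials in $(z,y)$ of degrees at most $e_1,\dots,e_s$, has a surjective differential at $\iota_0(z,y)=J(1,z,y)$;*

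(iii) *the set $\Sigma\subset\mathbb C^k$ where $dg_1,\dots,dg_s$ are dependent has codimension at least 2.*

Apply this to $f_1,\dots,f_{\bar d}$, with

$$M=\bar d^{\,s}+1,\qquad n=2(\bar d+1)M .$$

We may assume $k>s_0$, since otherwise $L=I$ gives the required expansion. By (5) and analyticity, $df\wedge dg_1\wedge\dots\wedge dg_s=0$ everywhere.

Off $\Sigma$, every smooth $h$ satisfying this identity is locally of the form $H\circ g$. Define $D_ih=(\partial_iH)\circ g$, so that $dh=\sum_i D_ih\,dg_i$. The $D_i$ are commuting derivations, and $D_ig_j=\delta_{ij}$. Let $\mathcal A^m$ consist of the real-analytic members of $\mathcal S^m$ which satisfy the identity. Thus $f\in\mathcal A^k$.

**Lemma 4**

*If $h\in\mathcal A^m$, then $D_ih$ extends to a member of $\mathcal A^{m+e_i}$.*

*Proof.* Extend $h$ holomorphically to a complex ball about a real point. The coefficients $D_ih$ are holomorphic there off $\Sigma$. They extend across $\Sigma$ by Riemann's theorem for sets of codimension at least 2.

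Let $\mu$ be a non-zero $s\times s$ minor of the Jacobian of $g$. It is a form, of degree $e$ say, and Cramer's rule gives $\mu D_ih\in\mathcal S^{m+e_i-e}$. Take a smooth $\chi$ with compact support away from 0, equal to 1 near the unit sphere. Every derivative in $x$ of $\mu(x)\chi(x)(D_ih)(Rx)$ is then $O(R^{-m-e_i})$ as $R\to\infty$.

Multiplication by a non-zero polynomial on the Schwartz space has a continuous inverse on its range (Hörmander, 1958). The same estimates therefore hold without the factor $\mu$, which is the assertion. ∎

### 3.2. Integrals over a spherical section

By lemma 3(ii), for $u\in\mathcal U$ near $u^0=(1+z^2+|y|^2)1_1$ we can choose injective affine maps $\iota_u$, smoothly in $u$, with $g\circ\iota_u=u$ and $\iota_{u^0}=\iota_0$. Write $h[u]=h\circ\iota_u$. For $h\in\mathcal A^m$ and $\delta\in\mathcal U$, the chain rule gives

$$\frac{d}{dt}h[u+t\delta]=\sum_i\delta_i\,(D_ih)[u+t\delta]. \tag{6}$$

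Lemma 3(ii) also implies that $\iota_0(0,0)\notin\Sigma$. So $h=H\circ g$ on a neighbourhood of this point, which can be chosen independently of $h$. For small $w,a\in\mathbb R^s$ and small $(z,y)$,

$$h[u^0+w+za](z,y)=H\{(1+|y|^2)1_1+w+za+z^21_1\}.$$

By analyticity in $y$, the left side is rotation invariant on all of $\mathbb R^n$, and it depends on $(w,a,z)$ only through $w+za+z^21_1$. From now on $w,a,z$ are restricted to fixed small neighbourhoods of 0.

For $h\in\mathcal A^{k+2j}$ define

$$K_jh(w)=\int|y|^{2j}\,h[u^0+w](0,y)\,dy .$$

If $h[u^0+w](0,y)=\varphi(|y|^2)$, the corresponding function for $D_1h$ is $\varphi'$. Use (6), pass to polar coordinates and integrate by parts $n/2+j$ times. This gives

$$\partial_{w_1}^{\,n/2+j}K_jh(w)=c\int_0^\infty\rho^{n/2+j-1}\varphi^{(n/2+j)}(\rho)\,d\rho=\kappa_jH(1_1+w), \tag{7}$$

with non-zero constants $c$ and $\kappa_j$. The terms at infinity vanish by lemma 4.

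We also note that

$$D_1\text{ is injective on }\mathcal A^m\text{ for }m>0. \tag{8}$$

Indeed, if $D_1h=0$, then $\varphi$ is constant and tends to zero. Hence $H$ vanishes near $1_1$, and $h=0$ by analyticity.

### 3.3. Differential equations for the density

The rank criterion concerns first derivatives only. The next lemma makes it bear on derivatives of high order, by using a separate block of integration variables for each of them.

**Lemma 5**

*Fix $w$, $a$ and an index $i$ with $e_i\ge2$. For $l=0,\dots,\bar d$, let $1\le j_l\le M$ and let $v_l(z)$ be a real polynomial of degree at most $e_i-2$. Then the $\bar d+1$ functions*

$$z\mapsto v_l(z)^{j_l}\,K_{j_l}(D_i^{j_l}f)(w+za+z^21_1) \tag{9}$$

*are linearly dependent.*

*Proof.* Choose disjoint blocks of coordinates of $y$, of sizes $j_0,\dots,j_{\bar d}$. On a block $y_1,\dots,y_j$ put $Q=\sum_b b\,y_b^2$ and $W=\sum_b\omega_by_b^2$, where the $\omega_b$ are defined by the partial fraction expansion

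$$\sum_{b=1}^j\frac{\omega_b}{1-2bt}=\frac{t^{j-1}}{\prod_{b=1}^j(1-2bt)} .$$

For standard normal $y$ and small $t$ we have $\mathbb E(y_b^2e^{tQ})=(1-2bt)^{-1}\mathbb E(e^{tQ})$. Hence $\mathbb E(We^{tQ})=t^{j-1}\{1+O(t)\}$, that is

$$\mathbb E(WQ^m)=0\quad(m<j-1),\qquad \mathbb E(WQ^{j-1})\ne0. \tag{10}$$

Let $Q_l,W_l$ be these forms for block $l$. Put $u=u^0+w+za$, $Q^*=\sum_lv_lQ_l$, and

$$\Theta_l(t,z)=\int v_lW_l\,(D_if)[u+tQ^*1_i](z,y)\,dy .$$

Both $Q^*$ and $v_lW_l$ have degree at most $e_i$. By (6), $\Theta_l(t,\cdot)$ is the derivative of $R_{\iota_{u'}}$ at $u'=u+tQ^*1_i$ in the direction $v_lW_l1_i$. By lemma 1, these $\bar d+1$ functions are linearly dependent for each small $t$.

By (6) and lemma 4,

$$\partial_t^m\Theta_l(0,z)=\int v_lW_l(Q^*)^m\,(D_i^{m+1}f)[u](z,y)\,dy .$$

The last factor is rotation invariant in $y$. We may therefore replace $W_l(Q^*)^m$ by its spherical average, a positive multiple of $|y|^{2m+2}\,\mathbb E\{W_l(Q^*)^m\}$. By (10) and independence of the blocks, this expectation is zero for $m<j_l-1$. For $m=j_l-1$ it is a non-zero constant times $v_l^{j_l-1}$.

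Thus $t^{1-j_l}\Theta_l(t,z)$ converges, as $t\to0$, to a non-zero constant times (9). Linear dependence is expressed by the vanishing of determinants of values, so it persists in the limit. ∎

**Proposition 1**

*If $e_i\ge3$, then $D_i^{\bar d}f=0$. If $e_i=2$, then $P_i(D_i,D_1)f=0$ for a binary form $P_i$ of some degree $m\le M$, in which the $m$th power of the first argument has coefficient 1.*

*Proof.* If $e_i\ge3$, take $j_l=\bar d$ and $v_l=1+lz$ in lemma 5. The polynomials $(1+lz)^{\bar d}$, $0\le l\le\bar d$, are linearly independent. So the product of $K_{\bar d}(D_i^{\bar d}f)(w+za+z^21_1)$ with some non-zero polynomial in $z$ vanishes. By continuity, $K_{\bar d}(D_i^{\bar d}f)(w)=0$ for all small $w$. Now use (7) and analyticity.

If $e_i=2$, take all $v_l=1$. Lemma 5 shows that $G=(K_j(D_i^jf))_{j=1}^M$ satisfies the hypothesis of lemma 2 with $v=1_1$. On some open set, therefore, $G$ lies in the span of its partial derivatives of order at most $d$ at one point. There are at most $\bar d^{\,s}<M$ of these. Hence on that open set

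$$\sum_{j=1}^mc_jK_j(D_i^jf)=0,$$

for some $m\le M$ and constants with $c_m\neq0$. Apply $\partial_{w_1}^{\,n/2+m}$ and use (7). Then $\sum_jc_j\kappa_jD_1^{m-j}D_i^jf$ vanishes on an open set, and so everywhere. ∎

### 3.4. Solution of the equations

Let $Lx$ be the vector of the linear forms among the $g_i$. They are independent, and $\dim\ker L\ge n+2\ge3$ by lemma 3. We first provide antiderivatives with the appropriate decay.

**Lemma 6**

*Let $q$ be a quadratic form and $h\in\mathcal S^m$, with $m>2$. Suppose that $\partial_vh=h'\partial_vq$ for some function $h'$ and all $v\in\ker L$. Then there is $h^{[1]}\in\mathcal S^{m-2}$ with $\partial_vh^{[1]}=h\,\partial_vq$ for all $v\in\ker L$.*

*Proof.* Fix a unit vector $v\in\ker L$ and set

$$h^{[1]}(x)=-\int_0^\infty(h\,\partial_vq)(x+tv)\,dt .$$

For $u\in\ker L$ we have $\partial_u(h\,\partial_vq)=\partial_v(h\,\partial_uq)$, which gives $\partial_uh^{[1]}=h\,\partial_uq$.

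The same identity shows that the integral over the whole line is unchanged when $x$ moves along $\ker L$. That integral is zero, as is seen by sending $x$ to infinity in a direction of $\ker L$ orthogonal to $v$. So $v$ and $-v$ define the same function.

At a given $x$, use the sign for which $v^{\mathrm T}x\ge0$. Then $|x+tv|^2\ge|x|^2+t^2$, and the estimates follow by integrating those for $h\,\partial_vq\in\mathcal S^{m-1}$. ∎

*Proof of theorem 1(a).* We decompose a high derivative of $f$, integrate the decomposition, and then check the form of the terms.

*Decomposition.* Put $\nu=sM$. Let $\mathcal V_j$ be the complex span of the functions $D^\gamma f$ with $|\gamma|=j$ and $\gamma$ supported on the indices with $e_i=2$. A monomial of degree $\nu+1$ in these operators contains either $D_1$ or some $D_i^M$ with $i\ne1$. So proposition 1 gives $\mathcal V_{\nu+1}=D_1\mathcal V_\nu$.

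By (8), the operators $B_i=D_1^{-1}D_i$, for $e_i=2$, are well defined on the finite-dimensional space $\mathcal V_\nu$. They commute and satisfy $P_i(B_i,1)=0$. Their joint generalized eigenspaces give a decomposition

$$D_1^\nu f=\sum_\lambda f_\lambda,\qquad f_\lambda\in\mathcal V_\nu\subset\mathcal A^{k+2\nu},$$

with at most $M^s$ terms, indexed by the vectors $\lambda$ of eigenvalues. Here $\lambda_1=1$, and we set $\lambda_i=0$ when $e_i\ge3$.

Fix $\lambda$. For $i\in I=\{i\ne1:e_i\ge2\}$ put $E_i=D_i-\lambda_iD_1$. Then $E_i^Mf_\lambda=0$, and $E_ig_j=\delta_{ij}$ for $i,j\in I$. The finite Taylor formula, with multi-indices in $\{0,\dots,M-1\}^I$, gives

$$f_\lambda=\sum_\alpha g^\alpha h_{\lambda\alpha},\qquad h_{\lambda\alpha}=\sum_\beta\frac{(-g)^\beta E^{\alpha+\beta}f_\lambda}{\alpha!\,\beta!},\qquad E_ih_{\lambda\alpha}=0 .$$

By lemma 4, $h_{\lambda\alpha}\in\mathcal A^{k+2\nu+\deg g^\alpha}$. With $q_\lambda=\sum_{e_i=2}\lambda_ig_i$, the last equation implies

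$$\partial_vh_{\lambda\alpha}=(D_1h_{\lambda\alpha})\,\partial_vq_\lambda,\qquad v\in\ker L. \tag{11}$$

*Integration.* Repeated use of lemma 6 gives functions $h_{\lambda\alpha}^{[j]}$, $1\le j\le\nu$, the last of which is in $\mathcal S^{k+\deg g^\alpha}$. Put also $h_{\lambda\alpha}^{[-j]}=D_1^jh_{\lambda\alpha}$ for $j\ge0$. Off $\Sigma$ all these are locally functions of $g$, and

$$D_ih_{\lambda\alpha}^{[j]}=\lambda_ih_{\lambda\alpha}^{[j-1]}\qquad(e_i\ge2,\ j\le\nu). \tag{12}$$

We claim that

$$f=\sum_{\lambda,\alpha}g^\alpha h_{\lambda\alpha}^{[\nu]}. \tag{13}$$

The difference $r$ of the two sides is in $\mathcal S^k$, and $D_1^\nu r=0$ off $\Sigma$. Let $\gamma$ be supported on the indices with $e_i\ge2$, with $|\gamma|\ge\nu+sM$. By (12) and Leibniz's rule, $D^\gamma r$ involves only superscripts $j\le0$. It therefore agrees off $\Sigma$ with a member of $\mathcal A^k$. This member is annihilated by $D_1^\nu$, so it vanishes by (8).

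For $v\in\ker L$ we have $\partial_v=\sum_{e_i\ge2}(\partial_vg_i)D_i$. As the $g_i$ are polynomials, the chain rule now gives $\partial_v^lr=0$ for large $l$, off $\Sigma$ and hence everywhere. Thus $r$ is a polynomial along each line parallel to $v$. Since it tends to zero, (13) holds.

*Positivity.* Discard the terms with $h_{\lambda\alpha}=0$. For a remaining term, suppose that $q_\lambda(v)=0$ for a real non-zero $v\in\ker L$. Every $D^\gamma h_{\lambda\alpha}$, with no restriction on $\gamma$, is annihilated by the $E_i$ and so satisfies (11). It is then constant on the line $\mathbb Rv$, and by decay it vanishes at the origin. Hence all derivatives of the analytic function $h_{\lambda\alpha}$ vanish there, a contradiction.

In dimension at least 3, two real quadratic forms without a common non-trivial zero have a positive definite linear combination (Calabi, 1964). So $\operatorname{Re}(cq_\lambda)$ is positive definite on $\ker L$ for some complex $c$. For large $c'$, the form $\tilde q_\lambda=cq_\lambda+c'|Lx|^2$ has positive definite real part on $\mathbb R^k$. Equation (3) holds for $h_{\lambda\alpha}^{[\nu]}$ and $\tilde q_\lambda$, with $h'=h_{\lambda\alpha}^{[\nu-1]}/c$.

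*Dependence on $Lx$ and $\tilde q_\lambda$.* Suppose that $Lx$ and $\tilde q_\lambda$, and hence $q_\lambda$, take the same values at two points. Parametrize the line through them so that they correspond to $t=\pm1$. On this line $q_\lambda$ is a constant plus $at^2$, for some $a$. The restrictions $\varphi_j$ of the $h_{\lambda\alpha}^{[j]}$ satisfy $\varphi_j'=2at\varphi_{j-1}$.

By induction on the order, all odd derivatives of all the $\varphi_j$ vanish at 0. The $\varphi_j$ are analytic for $j\le0$, and by integration for $j>0$. They are therefore even, and $h_{\lambda\alpha}^{[\nu]}$ takes the same value at the two points.

Consequently (13) is an expansion. It has at most $M^{2s}$ terms, its polynomials have degree at most $sM\bar d$, and $L$ has at most $s$ rows. Since $s\le s_0$, these numbers are bounded in terms of $d$. ∎

## 4. Graphical models

Let $X$ have a regular density $f$ belonging to a closed family with at most $d$ parameters, and put $\psi=\log f$. In the conditional independence graph $\mathcal G$ of $X$, distinct vertices $i,j$ are non-adjacent exactly when $\partial_i\partial_j\psi\equiv0$; see Lauritzen (1996) for background.

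### 4.1. Non-Gaussian blocks

Call a set $B$ of vertices a *non-Gaussian block* if the conditional distribution of $X_B$, given the other variables, fails to be normal for some value of those variables. Two sets are *detached* if they are disjoint and no edge joins them.

**Proposition 2**

*There are at most $2d+1$ pairwise detached non-Gaussian blocks.*

*Proof.* Given $m$ such blocks, choose for each a vector $v_l$ supported on it with $\partial_{v_l}^3\psi\not\equiv0$. By analyticity, all these derivatives are non-zero at some $x$. Then $f(x+\sum t_lv_l)$ is proportional to a product $\prod_lf_l(t_l)$ of non-normal densities.

Suppose that $\psi_1=\log f_1$ and $\log f_2$ are polynomials, the first of degree $e>2$. Let $Y$ have density $f_2$ and put $\tilde f_c(t)=\mathbb Ef_1(t-cY)$. By Jensen's inequality, $\log\tilde f_c$ lies between a polynomial of degree $e$ and a constant. If it were a polynomial in $t$ for every $c$, its degree would be at most $e$. This is impossible, because

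$$\partial_c^2\log\tilde f_c\big|_{c=0}=\operatorname{var}(Y)(\psi_1')^2+\mathbb E(Y^2)\psi_1''$$

has degree $2e-2$.

Pair off the factors with polynomial logarithm in this way, fixing the variable of any that is left over, and keep the other factors. We obtain $m'\ge(m-1)/2$ densities with non-polynomial logarithms $\tilde\psi_l$. For $a_l>0$, the function $\exp\sum_l\tilde\psi_l(a_lz+b_l)$ is a constant multiple of some $R_\iota$. Differentiating in $b_l$ shows that $T_\iota$ contains $R_\iota$ and all the $\tilde\psi_l'(a_lz+b_l)R_\iota$.

For fixed $l$, the functions $\tilde\psi_l'(az+b)$ span an infinite-dimensional space. Otherwise differentiation would act on a finite-dimensional space, and a dilation would make it similar to twice itself. It would then be nilpotent, and $\tilde\psi_l$ a polynomial. We can therefore choose the $(a_l,b_l)$ successively so that the $m'+1$ members of $T_\iota$ are independent. Lemma 1 gives $m'\le d$. ∎

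The linear order of this bound cannot be improved. The densities which are a normal density times a positive polynomial of degree at most $2m$ form a closed family with at most $2m+2$ parameters. This family contains the product of $m$ factors $(1+x_i^2)\phi_1(x_i;1)/2$.

### 4.2. Sparse graphs

The following factorization is a counterpart, for arbitrary $d$, of proposition 8 of Capitanio *et al.* (2003).

**Proposition 3**

*If $\mathcal G$ has maximum degree $\Delta$, there is a set $S$ of at most $3(2d+1)(1+\Delta^2)$ vertices, with complement $\bar S$, such that*

$$f(x)=f_S(x_S)\,\phi_{k-|S|}(x_{\bar S}-\xi-Bx_S;\Omega)$$

*for constant $\xi$, $B$ and $\Omega$, where $f_S$ is the marginal density of $X_S$.*

*Proof.* Call $\{i,j,l\}$ active, repetitions being allowed, if $\partial_i\partial_j\partial_l\psi\not\equiv0$. An active set is complete in $\mathcal G$ and is a non-Gaussian block. By proposition 2, a maximal collection of pairwise detached active sets covers at most $3(2d+1)$ vertices. Every active set lies within distance 2 of these vertices, so the union $S$ of all active sets satisfies the stated bound.

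All third derivatives of $\psi$ involving an index outside $S$ vanish. Hence $\psi$ is a quadratic polynomial plus a function of $x_S$, and the factorization follows. ∎

Thus, among regular densities, non-normality can be spread over a growing graph of bounded degree only by giving up a closure property or by letting $d$ grow. The model of Zareifard *et al.* (2016), whose number of hidden variables increases with the graph, is in agreement with this.

### 4.3. Heavy tails

Theorem 1 gives a restriction of another kind. The elimination used in the proof is the familiar one from characterizations of the normal law by independence (Kagan *et al.*, 1973).

**Proposition 4**

*Let $N=N(d)$. If $\mathcal G$ has two detached sets of more than $5N$ vertices each, then for every $x$ there are $u\ne0$ and $c>0$ such that $f(x+tu)=O(e^{-ct^2})$ as $|t|\to\infty$.*

*Proof.* Take an expansion of size $N$. Choose $u\ne0$ supported on the first set, with $Lu=0$ and all $\partial_uq_j(x)=0$. Choose $v\ne0$ supported on the second set, with $Lv=0$ and all $\partial_vq_j(x)=\partial_u\partial_vq_j=0$. Each choice involves at most $5N$ real linear conditions.

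On the plane of points $x+tu+t'v$, the density factorizes. Moreover $q_j$ is a constant plus $a_j\sigma+b_j\rho$, where $\sigma=t^2$, $\rho=t'^2$ and $a_jb_j\ne0$. Taking even parts in $t$ and $t'$ in (2) gives, for $\sigma,\rho>0$,

$$\varphi_1(\sigma)\varphi_2(\rho)=\sum_j\tilde p_j(\sigma,\rho)H_j(\sigma,\rho).$$

Here $\varphi_1(t^2)$ is the even part of $f(x+tu)$, $\varphi_2$ is positive, and the $\tilde p_j$ are polynomials of degree at most $N$. By (3), $(b_j\partial_\sigma-a_j\partial_\rho)H_j=0$.

Apply $\prod_j(b_j\partial_\sigma-a_j\partial_\rho)^{N+1}$ and fix $\rho$. The result is a non-trivial linear differential equation for $\varphi_1$ with constant coefficients. So $\varphi_1$ is an exponential polynomial. As it tends to zero, its exponents have negative real parts. Finally, $f(x+tu)\le2\varphi_1(t^2)$. ∎

**Corollary 1**

*Consider regular densities in a closed family with finitely many parameters, none of which is $O(e^{-ct^2})$ along any line for any $c>0$. The proportion of missing edges in their graphs tends to zero, uniformly, as $k\to\infty$.*

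*Proof.* By proposition 4, the complement of the graph contains no complete bipartite graph with $5N+1$ vertices on each side. Such a graph has $O(k^{2-1/(5N+1)})$ edges (Kővári *et al.*, 1954). ∎

## Appendix

### Two results on polynomials

A collection of forms has *strength greater than $A$* if no non-trivial complex linear combination of those of a given degree is a sum of at most $A$ products of two forms of positive degree. Zero counts as the empty sum.

(A) For each $m$ there is $A(m)$, depending also on $\bar d$ but not on the number of variables, with the following property. Any collection of at most $m$ complex forms of degrees between 1 and $\bar d$, with strength greater than $A(m)$, is a regular sequence, and hence is algebraically independent (Ananyan & Hochster, 2020, th. A).

(B) Given $e$ and $m$, every real form of degree $e$ on a Euclidean space of sufficiently large dimension equals $c|t|^e$, for some $c$, on some $m$-dimensional subspace. The even case is th. 1 of Dol'nikov & Karasev (2011). In the odd case $c=0$, and the result goes back to Birch (1957).

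By repeated use of (B), there is $m_s$ such that any $s$ real forms of degree at most $\bar d$ on $\mathbb R^{m_s}$ have this shape simultaneously on a subspace of dimension $n(s)+2$. Put $A_s=A(sm_s^{\bar d})$.

### Proof of lemma 3

The first step is the regularization argument of Schmidt (1985), also used by Ananyan & Hochster (2020). Start from the non-constant given forms together with $|x|^2$. Suppose that the current collection has $s$ members and its strength is not greater than $A_s$. Taking real or imaginary parts, some non-trivial real combination of forms of equal degree is a sum of at most $2A_s$ products of real forms. Replace one form occurring in the combination by the factors, of which there are at most $4A_s$.

The algebra generated does not shrink. The list of the numbers of forms of each degree, read from the highest degree, decreases lexicographically, and each list has finitely many possible successors. By König's lemma the procedure ends with $s\le s_0$, where $s_0$ depends only on $d$ and $n(\cdot)$. The resulting forms $g$ have strength greater than $A_s$. Since $|x|^2$ is a polynomial in them and $k>s$, they are not all linear.

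The second step is a differential version of the universality of forms of high strength (Kazhdan & Ziegler, 2020; Bik *et al.*, 2022). For a $k\times m_s$ matrix $J$, the coefficients of the polynomials $t\mapsto g_i(Jt)$ are at most $sm_s^{\bar d}$ forms in the entries of $J$. Substitute $J=xw^{\mathrm T}$ in a non-trivial combination of those of one degree. For generic fixed $w$, the result is a non-trivial combination of the $g_i(x)$. Hence these coefficients also have strength greater than $A_s$, and by (A) they are algebraically independent.

By the Jacobian criterion, $J\mapsto g\circ J$ has a surjective differential at some real $J$. Complexify this differential and evaluate at a complex $t\neq0$. It follows that $dg$ has rank $s$ at $Jt$. In particular $Jt\ne0$, because a non-linear form has zero differential at the origin. Thus $J$ is injective, and the algebraic cone $\Sigma$ meets its complex image only at 0. This proves (iii).

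Now restrict $J$ to a subspace of dimension $n+2$ on which $g_i(Jt)=c_i|t|^{e_i}$ for all $i$. Restriction of forms to a subspace is surjective, so the differential remains surjective. The linear $g_i$ vanish on the image of this subspace, whereas $|x|^2$ does not. Hence $c_i\ne0$ for some quadratic $g_i$. Number it $g_1$ and rescale it so that $c_1=1$.

For every other $i$ with $e_i$ even, replace $g_i$ by $g_i-c_ig_1^{e_i/2}$. This invertible polynomial change preserves the algebra generated, the set $\Sigma$ and the surjectivity of the differential, and it gives (i). Setting $t=(1,z,y)$ identifies linear maps with affine maps, and forms of degree $e_i$ with polynomials of degree at most $e_i$. This gives (ii). ∎
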